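# Solving Resource Allocation Linear Programs in Fewer Map-Reduce Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bateni, Ciocan, Farias and Mirrokni solve resource allocation LPs with $A$ resources and width $\rho$ using $O(\rho\log A/\epsilon^2)$ distributed sorts, however many impression types there are. We reduce this count for programs in which each allocation consumes a bounded number of resources, as in display advertising and in AdWords with a fixed number of slots. Our randomized algorithm finds a feasible $(1-\epsilon)$-optimal solution with
$$O\big(\epsilon^{-1}\log(1/\epsilon)\,(\sqrt{\log A}+\log(1/\epsilon))\big)$$
sorts, independently of the width and of the number of impression types. For any fixed $\delta>0$, it uses $O(A^\delta)$ words per machine and total memory $O(A^\delta)$ times the input size.

The method also applies without sparsity. At constant accuracy, it solves any packing LP with $Z$ nonzeros in $O(\log^{3/2}Z)$ rounds, with $O(Z^\delta)$ words per machine and $O(Z^{1+\delta})$ in total. The best known first order methods take $O(\log^2Z)$ rounds.

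## 1. Introduction

An ad network that assigns impressions to budget-constrained advertisers must solve a linear program that is too large for one machine. Every round of a distributed computation carries a large fixed cost, so the number of rounds is the natural quantity to minimize. The programs are also unbalanced: the number $I$ of impression types can far exceed the number $A$ of advertisers.

Bateni et al. proposed a multiplicative weights method whose rounds are essentially sorts. Their Theorem 2 bounds the number of rounds by $O(\rho\log A/\epsilon^2)$, where $\rho$ is the width and $\epsilon$ is the permitted constraint violation. The attraction of this bound is that $I$ does not appear in it. Diakonikolas and Kornowski [2026] recently solved general packing LPs to relative error $\epsilon$ in $O(\epsilon^{-1}\log n\log(mn/\epsilon))$ iterations, for $m$ variables and $n$ constraints. This removes the width, but both logarithms now depend on $I$.

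Let $k$ be the largest number of resources consumed by one allocation, let $Z$ be the number of nonzeros, and fix $\delta>0$. We prove the following results. In each, the algorithm is randomized, always returns a feasible solution, and is $(1-\epsilon)$-optimal with high probability.

1. For fixed $k$, we need $O\big(\epsilon^{-1}\log(1/\epsilon)(\sqrt{\log A}+\log(1/\epsilon))\big)$ rounds, with $O(A^\delta)$ words per machine and $O(ZA^\delta)$ in total. Neither $\rho$ nor $I$ appears in the round count, and its growth in $A$ is *sublogarithmic*.

2. For arbitrary $k$, and hence for every packing LP, we need $O\big(\epsilon^{-1}\log(k/\epsilon)(\sqrt{\log Z}+\log(1/\epsilon))\big)$ rounds, with $O(Z^\delta)$ words per machine and $O(Z^{1+\delta})$ in total.

3. For fixed $k$, if machines can hold $O(A^{1+\delta}\epsilon^{-O(1)})$ words, then $O(\epsilon^{-1}\log(1/\epsilon))$ rounds suffice. This count does not depend on the size of the program.

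All three follow from one trade-off between rounds and memory, Theorem 2. Its proof rests on an accelerated iteration that is entirely local, tolerates inexact sums, and moves every weight by at most a constant factor per step. These properties let us execute many steps in one round.

### 1.1. Literature Review

**Width-Independent First Order Methods.** Luby and Nisan [1993] gave the first parallel packing solver that does not depend on the width. Later work reached $\tilde O(\epsilon^{-2})$ iterations (Mahoney et al. [2016]). Kuhn et al. [2006] gave bounds in terms of local parameters of the matrix, with a larger power of $1/\epsilon$.

The closest work is Diakonikolas and Kornowski [2026], who also report a concurrent $\tilde O(1/\epsilon)$ algorithm. They pass the covering constraints through a logarithm and apply a variant of mirror-prox (Nemirovski [2004]). Our iteration also combines a concave transformation with an extragradient step. We use a bounded transformation, of a kind familiar from nonlinear rescaling (Polyak and Teboulle [1997]), together with plain multiplicative updates. The $\tilde O(1/\epsilon)$ rate is therefore not new. Our contribution is the smaller number of rounds.

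**Machines with Large Memory.** Suppose a machine can store a little more than all $n$ vertices of a graph. Then matchings can be approximated in $O(\epsilon^{-1}\log n)$ rounds, or in $O(1/\epsilon)$ rounds with memory about $n^{1+\delta}$ (Ahn and Guha [2015], Assadi [2024]). Objois and Vladu [2025] extend this approach to LPs. Our third result is an analogue of these bounds that does not depend on $I$.

For bipartite matching with near-linear memory, $O(\epsilon^{-2}\log\log n)$ rounds are known (Assadi et al. [2021]; see Bernstein et al. [2024] for weights). At constant accuracy, we do not improve on that special case.

**Machines with Small Memory.** Ghaffari and Uitto [2019] and Onak [2018] approximate matchings to constant accuracy in $\tilde O(\sqrt{\log n})$ rounds with memory $n^\delta$. They sparsify a local algorithm and collect neighborhoods by repeated doubling (Lenzen and Wattenhofer [2010]). We adopt this scheme, along with the idea of pipelining such computations (Ghaffari et al. [2020]).

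The scheme has been applied to unweighted allocation (Łącki et al. [2025]) and to coarse approximations of set cover and hypergraph matching (Dhulipala et al. [2024]). We know of no earlier bound of this kind for $(1-\epsilon)$-optimal solutions of packing LPs with arbitrary coefficients.

## 2. Linear Programs for Resource Allocation

There are $I$ sources indexed by $i$, $A\ge2$ resources indexed by $a$, and $E$ edges indexed by $e$. Edge $e$ leaves source $i(e)$. Each unit sent along it earns $p_e$ and consumes $c_{a,e}$ units of resource $a$. All data are nonnegative. The program is

$$
\max_{x\ge0}\ \sum_e p_ex_e\quad\text{s.t.}\quad \sum_e c_{a,e}x_e\le B_a\ \ \forall a,\qquad \sum_{e:\,i(e)=i}x_e\le D_i\ \ \forall i. \tag{1}
$$

We write OPT for its value, $Z$ for the number of nonzero constraint coefficients, and $k\ge1$ for the largest number of resources consumed by an edge.

**Rounds:** A round consists of a constant number of distributed sorts and segmented prefix computations, together with local computation on machines of $S$ words. A word holds an index or a real number. Summing records by key, or fetching records by key, takes $O(1)$ rounds.

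Like Bateni et al., we count a sort as one operation. When the total memory is polynomial in $S$, a round takes $O(1)$ communication steps of the standard massively parallel model (Goodrich et al. [2011]).

**Notation:** We assume $0<\epsilon\le1/10$. Logarithms are natural unless a base is shown, $|x|$ is the sum of the entries of $x$, and $C$ denotes absolute constants. Put
$$K=k+1,\qquad L=\min\{\log(2kE),\ k\log(A/\epsilon)\},\qquad \tau=\epsilon^{-1}L\log(k/\epsilon).$$

### 2.1. Applicability

**Advertising.** In Ad-Display an edge charges one advertiser, so $k=1$. In the slate formulation of Generalized Second Price AdWords given by Bateni et al., $k$ is the number of slots.

**General Packing.** Every bounded packing LP has the form (1): give each variable its own source, with a supply too large to bind. Then $k$ is the largest number of nonzeros in a column.

## 3. Map-Reducing the Allocation LP

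The algorithm has four parts.

1. Trim the program so that an optimal solution is within relative entropy $O(L)$, per unit of revenue, of a known starting point (Section 3.1).
2. Define an iteration on primal and dual weights that converges in $O(\tau)$ steps, even with inexact sums (Section 3.2).
3. Estimate these sums from small samples drawn many steps ahead (Section 3.3).
4. Use the samples to execute $s$ steps at a time in $O(1)$ rounds (Section 3.4).

### 3.1. Trimming the Program

Discard edges that earn nothing or that need a resource or source of zero capacity. We may assume that some edge remains. Measure each $x_e$ in units of revenue and divide each constraint by its right side. The program becomes

$$\max\{|x| : Mx\le\mathbf 1,\ x\ge0\}. \tag{2}$$

Its rows, indexed by $v$, are the resources and sources, and empty rows are dropped. Each column has at most $K$ nonzeros, exactly one of which lies in a source row.

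Let $W_e=1/\max_vM_{ve}$. Every feasible $x$ satisfies $x_e\le W_e$. Also, $W_e$ is at most the optimal value, since edge $e$ can carry that much on its own.

**Lemma 1.** *In $O(1)$ rounds we can delete columns of (2) and increase some of its positive coefficients so that the new program has value $P\ge(1-3\epsilon)\mathrm{OPT}$ and satisfies $\sum_eW_e\le\Delta P$, where $\Delta=\exp(CL)$.*

*Proof.* If $L=\log(2kE)$, no change is needed. Assume then that $L=k\log(A/\epsilon)$.

We first estimate OPT. Let $m_e=\max_aM_{ae}$. In any feasible solution, the edges with $m_e>1/\lambda$ carry at most $A\lambda$ in total. Define
$$\sigma(\lambda)=\sum_i\max\{1/M_{ie}: i(e)=i,\ m_e\le1/\lambda\},\qquad V=\max_{\lambda>0}\min\{\lambda,\sigma(\lambda)\},$$
where an empty maximum is zero.

Filling the maximizing edge of each source, and scaling the total down to at most $\lambda$, gives a feasible solution. Hence $V\le\mathrm{OPT}$. For $\lambda=\mathrm{OPT}/(2A)$ we have $\sigma(\lambda)\ge\mathrm{OPT}/2$, so $V':=2AV\ge\mathrm{OPT}$. To compute $V$, sort each source's edges by $m_e$ and record the increments of the running maximum. Then take prefix sums of all increments in order of $m_e$.

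Now make four changes, carrying an optimal solution along.

1. Delete the edges with $m_e>A/(\epsilon V)$. This loses at most $\epsilon\,\mathrm{OPT}$.

2. Raise each positive resource coefficient to at least $\epsilon/V'$, and round it up to a power of $1+\epsilon$. Resource loads become at most $(1+\epsilon)^2$. Group edges with identical resource coefficients into *classes*. There are $(A/\epsilon)^{O(k)}$ classes.

3. Among edges with the same source and class, keep one with the smallest source coefficient, and move their mass to it.

4. Recompute $W_e$. In each class whose total $W_e$ exceeds $V'/\epsilon$, keep the shortest prefix, in any order, whose total is at least $V'/\epsilon$. Spread the mass $\mu$ of the class over this prefix in proportion to $W_e$.

The last change preserves resource loads and puts at most $\epsilon\mu W_e/V'$ on an edge of the prefix. A source has at most one edge in each class, and $M_{ie}W_e\le1$. Its load therefore rises by at most $\epsilon$. Dividing the solution by $(1+\epsilon)^2$ shows that $P\ge(1-3\epsilon)\mathrm{OPT}$.

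Each class now has total $W_e$ at most $2V'/\epsilon\le8AP/\epsilon$, which gives the second claim. Every change is a sort or a prefix computation. ∎

From now on, $M$ and $W_e$ refer to the trimmed program. Write $e\sim v$ if $M_{ve}>0$, and put $W_v=\sum_{e\sim v}W_e$. A *coordinate*, indexed by $u$, is a column or a row.

### 3.2. Updating Primal and Dual Weights

The state is a positive vector $z=(x,y)$, with a weight $x_e$ for each column and a price $y_v$ for each row. For $q\ge0$ define
$$h(q)=\frac{2(1-q)}{1+q},\qquad g(q)=-h'(q)=\frac4{(1+q)^2}.$$
Direct calculation gives $|h|\le2$, $g\le4$, and

$$h\ge1-q,\qquad qg\le1,\qquad q|g'|\le2g,\qquad h+qg=g-\tfrac12h^2,\qquad g+\tfrac12h^2\ge\tfrac23. \tag{3}$$

A state determines three families of sums:

$$q_e=\sum_vM_{ve}y_v,\qquad \ell_v=\sum_eM_{ve}\,x_e\,g(q_e),\qquad X_v=\sum_{e\sim v}x_e. \tag{4}$$

The allocation proposed by the state is $f_e(z)=x_eg(q_e)$, and $\ell_v$ is its load on row $v$. Since $M_{ve}y_v\le q_e$ and $qg\le1$,

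$$y_v\ell_v\le X_v. \tag{5}$$

For a sufficiently large absolute constant $C_0$, set
$$\Lambda=C_0\log(k/\epsilon),\quad \eta=\frac1{100\Lambda},\quad \theta=\frac{\epsilon\eta}K,\quad T=\Big\lceil\frac{\log(8K\Delta)}{\epsilon\eta}\Big\rceil,\quad \xi=\frac\epsilon T.$$
Then $\tau\le T=O(\tau)$ and $\Lambda\ge256\log(16/\theta)$. The direction of the update is
$$F_e(z)=h(q_e),\qquad F_v(z)=\min\{\ell_v,\Lambda\}-1.$$

The iteration sees only estimates $\hat F_e\in[-2,2]$, $\hat F_v\in[-1,\Lambda]$ and $\hat X_v$. It starts from $z_0$ with $z_{0,u}=W_u/(K\Delta)$. For $t=0,\dots,T-1$ it does the following, with products taken coordinatewise.

> 1. Set $\bar z_t=z_t\exp(\eta\hat F(z_t))$.
> 2. Set $z^+=z_t\exp(\eta\hat F(\bar z_t))$.
> 3. Double $y_v^+$ for every row with $y_{t,v}\le\theta\hat X_v(\bar z_t)$.
> 4. Cap each $x_e^+$ at $W_e$ and each $y_v^+$ at $8W_v$. The result is $z_{t+1}$.

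The doubling keeps each price within a factor $O(1/\theta)$ of $X_v$. By (5), a price of $X_v$ is enough to remove any overload. This is why the step size can depend on $k$ and $\epsilon$ alone.

Call a coordinate *reliable* if, throughout the run, $|\hat F_u-F_u|\le\xi$ and, for a row, $X_v/2\le\hat X_v\le2X_v$. Let $U$ be the sum of $W_u$ over the unreliable coordinates.

The following holds for every coordinate, whatever the estimates are.

**Stability.** From $z_t$ to $\bar z_t$ or to $z_{t+1}$, each $x_e$ changes by a factor in $[\exp(-2\eta),\exp(2\eta)]$. Each $y_v$ changes by a factor in $[\exp(-\eta),3]$, and at $\bar z_t$ the factor is at most $\exp(1/100)$. Since $g$ is decreasing and $q|g'|\le2g$, each load rises by a factor of at most $\exp(4\eta)$, and $\ell_v(\bar z_t)\ge\ell_v(z_t)/2$.

**Lemma 2.** *Every reliable row $v$ satisfies $\ell_v(z_t)\le\Lambda/2$ for all $t$, and $\frac1T\sum_{t<T}\ell_v(\bar z_t)\le1+2\epsilon$.*

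*Proof.* The cap on $y_v$ is never active. Indeed, if $y_{t,v}\ge3W_v$, then (5) gives $\ell_v(\bar z_t)\le1/2$, so the price falls and is not doubled. Otherwise the next price is at most $6\exp(1/100)W_v<8W_v$.

Next, $y_v/X_v\ge\theta/8$ at every $z_t$. The ratio starts at $1$. If it is at most $\theta/4$, the price is doubled and the ratio does not fall. Otherwise it is multiplied by at least $\exp(-3\eta)\ge1/2$.

Suppose that $\ell_v(z_t)>\Lambda/2$, and let $m=\lfloor1/(8\eta)\rfloor$. By stability, $\ell_v(z_{t'})\ge\Lambda/4$ whenever $\max\{0,t-m\}\le t'\le t$. Since $\ell_v(z_0)\le1$ by (5), we must have $t>m$.

In each of the $m$ steps before $t$ we have $\ell_v(\bar z_{t'})\ge\Lambda/8$, and so $\hat F_v(\bar z_{t'})\ge\Lambda/16$. Over these steps $y_v$ grows by a factor of at least $\exp(\Lambda/256)$, while $X_v$ at most doubles. Thus (5) yields
$$\ell_v(z_t)\le(16/\theta)\exp(-\Lambda/256)\le1,$$
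a contradiction.

It follows that $\ell_v(\bar z_t)\le\Lambda$, so the minimum in $F_v$ has no effect. Therefore
$$8W_v\ge y_{T,v}\ge\frac{W_v}{K\Delta}\exp\Big(\eta\sum_{t<T}(\ell_v(\bar z_t)-1-\xi)\Big),$$
which proves the second claim. ∎

Bounded loads make $F$ Lipschitz in logarithmic coordinates.

**Lemma 3.** *Let $z=z_t$, $\alpha=\eta\hat F(z)$ and $\bar z=z\exp(\alpha)$. Then*
$$\sum_uz_u\big(F_u(\bar z)-F_u(z)\big)^2\le36\Lambda^2\sum_uz_u\alpha_u^2+36\Lambda U.$$

*Proof.* Put $z(r)=z\exp(r\alpha)$ for $r\in[0,1]$. This vector is within a factor $2$ of $z$. By Lemma 2 and the stability estimates, which hold along this path too, reliable rows have load at most $\Lambda$ at $z(r)$.

At $z(r)$, let $H$ be the entrywise absolute value of the Jacobian of $\big((h(q_e))_e,(\ell_v)_v\big)$ with respect to $\log z$. Its nonzero entries are
$$H_{ev}=g(q_e)M_{ve}y_v,\qquad H_{ve}=M_{ve}x_eg(q_e),\qquad H_{vv'}=\sum_eM_{ve}x_e|g'(q_e)|M_{v'e}y_{v'}.$$
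Hence $z_u(r)H_{uu'}=z_{u'}(r)H_{u'u}$. By (3), the row sums $n_u$ of $H$ satisfy $n_e\le1$ and $n_v\le3\ell_v$.

The function $F_v$ is locally constant where $\ell_v>\Lambda$. For every $u$ and almost every $r$, Cauchy–Schwarz therefore gives
$$\Big(\frac d{dr}F_u(z(r))\Big)^2\le3\Lambda\sum_{u'}H_{uu'}\alpha_{u'}^2.$$
Multiply by $z_u(r)$ and sum over $u$. By the symmetry of $H$, the right side becomes $3\Lambda\sum_uz_u(r)n_u\alpha_u^2$.

For columns and reliable rows, $n_u\le3\Lambda$. For any other row, (5) gives $z_v(r)n_v\le6W_v$, and $|\alpha_v|\le1$. The sum is thus at most $18\Lambda^2\sum_uz_u\alpha_u^2+18\Lambda U$. The claim follows from $z\le2z(r)$ and Jensen's inequality, after integrating over $r$. ∎

The output is formed from $\bar f=\frac1T\sum_{t<T}f(\bar z_t)$. Set to zero every column that meets a row on which $\bar f$ has load above $1+2\epsilon$, and divide by $1+2\epsilon$.

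**Theorem 1.** *For any sequence of estimates, the output is feasible and has value at least $(1-C\epsilon)P-C\Lambda U$.*

*Proof.* Feasibility holds by construction. We may assume that $\epsilon$ is below a small absolute constant, since otherwise the value bound is trivial. Let $x^*$ be optimal for the trimmed program, put $z^*=(x^*,0)$, and define
$$\Phi(z)=\sum_e\Big(x_e^*\log\frac{x^*_e}{x_e}-x_e^*+x_e\Big)+|y|\ \ge0.$$
We have $\Phi(z_0)\le P\log(K\Delta)+2P\le\epsilon\eta TP$. Each term of the sum is at least $x_e/2-x_e^*\log2$, so $|z|\le2\Phi(z)+2P$.

Fix a step. Write $z=z_t$, $\bar z=(\bar x,\bar y)=\bar z_t$, $\alpha=\eta\hat F(z)$ and $\beta=\eta\hat F(\bar z)$. All entries of $\alpha$ and $\beta$ have absolute value at most $1/100$. Taylor's theorem gives
$$\exp\beta_u-\exp\alpha_u-(\beta_u-\alpha_u)\exp\alpha_u\le(\beta_u-\alpha_u)^2,$$
$$\exp\alpha_u-1-\alpha_u\exp\alpha_u\le-\alpha_u^2/4.$$
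Adding these, we obtain for $z^+=z\exp(\beta)$ that

$$\Phi(z^+)-\Phi(z)\le\sum_u(\bar z_u-z_u^*)\beta_u+\sum_uz_u\Big((\beta_u-\alpha_u)^2-\frac{\alpha_u^2}4\Big). \tag{6}$$

For reliable $u$ we have $(\beta_u-\alpha_u)^2\le2\eta^2(F_u(\bar z)-F_u(z))^2+8\eta^2\xi^2$. Unreliable coordinates contribute at most $CU$, because $z_u\le8W_u$. Since $72\eta^2\Lambda^2<1/4$, Lemma 3 bounds the second sum in (6) by $C\eta\xi|z|+CU$.

In the first sum, replacing $\beta$ by $\eta F(\bar z)$ costs at most $C\eta\xi(|z|+P)+CU$. Evaluate $q_e$ and $\ell_v$ at $\bar z$, and let $Q=\frac12\sum_e\bar x_eh(q_e)^2$. By (3) and the feasibility of $x^*$, we have $\sum_ex_e^*h(q_e)\ge P-|\bar y|$. Also $F_v\le\ell_v-1$ and $\sum_v\bar y_v\ell_v=\sum_e\bar x_eq_eg(q_e)$. Hence
$$\sum_u(\bar z_u-z_u^*)F_u(\bar z)\le\sum_e\bar x_e\big(h(q_e)+q_eg(q_e)\big)-P=|f(\bar z)|-Q-P.$$

Doubling a reliable row adds $y_v^+\le4\theta X_v(\bar z)$ to $\Phi$. By the last inequality in (3), these additions total at most
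$$4\theta K|\bar x|=4\epsilon\eta|\bar x|\le6\epsilon\eta\,(|f(\bar z)|+Q).$$
Doubling the other rows adds at most $CU$. The caps cannot increase $\Phi$, because $x_e^*\le W_e$. As $6\epsilon\le1$, the terms in $Q$ can be dropped, leaving
$$\Phi(z_{t+1})\le(1+C\xi)\Phi(z_t)+\eta\big[(1+6\epsilon)|f(\bar z_t)|-(1-C\epsilon)P\big]+CU.$$

Divide by $(1+C\xi)^{t+1}$, which lies in $[1,\exp(C\epsilon)]$, and sum over $t$. Using $\Phi(z_T)\ge0$ and the bound on $\Phi(z_0)$, we get $|\bar f|\ge(1-C\epsilon)P-C\Lambda U$.

Finally, by Lemma 2 only unreliable rows cause columns to be zeroed. Each such row removes at most $\sum_{e\sim v}\bar f_e\le8W_v$. ∎

### 3.3. Sampling the Sums in Advance

Fix an integer $1\le s\le T$ and divide the steps into *phases* of length $s$. Phase $p$ begins at *checkpoint* $p$, which is the state $z_{ps}$. Checkpoints with negative index equal $z_0$. The states $z_t$ and $\bar z_t$ are the *evaluation points*.

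Each sum in (4) belongs to a coordinate, and its positive terms are indexed by the neighbors of that coordinate. By stability, a term changes by a factor of at most $10^n$, in either direction, over $n$ steps.

A *list* for a sum is a multiset of its terms, each with a positive multiplier. Its value at a state is the corresponding weighted sum. The full sum is the list of all terms with multiplier one.

To *resample* a list to size $N$ at a state $z$, draw $N$ of its entries independently, with probabilities proportional to their contributions at $z$. Give each draw the multiplier that makes it contribute exactly $1/N$ of the old list's value at $z$.

Let $J=\lceil\log_2(4s)\rceil$. For every sum and every evaluation point of phase $p$, we draw a chain of lists at *stages* $j=J,J-1,\dots,0$. Stage $j$ is drawn at checkpoint $p-j$ by resampling stage $j+1$ to size
$$N_j=T^{10}\cdot100^{(j+1)s}.$$
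Here stage $J+1$ means the full sum. Different chains use independent random numbers.

The estimates come from the lists of stage $0$. We take $\hat q_e$ and $\hat X_v$ to be the values of their lists. We take $\hat\ell_v$ to be the value of its list with $\hat q_e$ in place of $q_e$. Finally,
$$\hat F_e=h(\hat q_e),\qquad \hat F_v=\min\{\hat\ell_v,\Lambda\}-1.$$

**Lemma 4.** *With probability at least $1-\exp(-T)$, we have $\Lambda U\le\epsilon P$. The same holds if $J$ is replaced by $0$.*

*Proof.* Fix an evaluation point $z'$. Condition on the random numbers of all chains that belong to earlier evaluation points. This determines $z'$ and all checkpoints up to it. The random numbers for $z'$ remain independent of the conditioning, because its lists have not yet influenced the trajectory.

Consider stage $j$ of a chain for $z'$, given stage $j+1$. Its value at $z'$ is the average of $N_j$ independent, identically distributed variables, whose mean is the value of stage $j+1$ at $z'$. The checkpoint is at most $(j+1)s$ steps before $z'$, so each variable is at most $100^{(j+1)s}$ times that mean. By the Chernoff bound, the relative error exceeds $T^{-4}$ with probability at most $2\exp(-T^2/3)$. If no stage fails, the chain has relative error $O(T^{-3})$, since $J+1\le T$.

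A column's estimate uses one chain. A row's estimates use its own two chains and those of at most $N_0$ columns. These columns are selected independently of their own chains. If none of the chains fails, then (3) shows that $\hat\ell_v$ also has relative error $O(T^{-3})$, and that
$$|\hat F_u-F_u|\le C\Lambda T^{-3}\le\xi.$$
The last inequality uses $\Lambda/\epsilon\le T$ and the fact that $T\ge\Lambda$ is large.

Over the whole run, the estimates of one coordinate thus involve $\exp(O(T))$ resamplings. The coordinate is unreliable with probability at most $\exp(-3T)$. Since $\sum_uW_u\le(K+1)\Delta P\le\exp(T)P$, we get $\mathbb E[U]\le\exp(-2T)P$. Markov's inequality completes the proof. ∎

This argument takes no union bound over sources, so the sample sizes need not grow with $I$.

### 3.4. Distributed Implementation

We can now prove the main result.

**Theorem 2.** *Let $\tau=\epsilon^{-1}\log(k/\epsilon)\min\{\log(2kE),k\log(A/\epsilon)\}$, and let $s\ge1$ be an integer. A feasible solution of (1) with value at least $(1-\epsilon)\mathrm{OPT}$ can be found in each of the following ways.*

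*(a) Deterministically, in $O(\tau)$ rounds, with $O(1)$ words per machine and $O(Z)$ in total.*

*(b) In $O(1+\tau/s+\log s)$ rounds, with $S=(2^s\tau)^{O(s)}$ words per machine and $O(ZS)$ in total.*

*(c) In $O(1+\tau/s)$ rounds, with $A\,(2^s\tau)^{O(1)}$ words per machine and $Z\,(2^s\tau)^{O(1)}$ in total.*

*In (b) and (c), feasibility and the bounds on rounds and memory always hold. The value guarantee holds with probability at least $1-\exp(-\tau)$.*

*Proof.* We may assume $s\le T$. After dividing $\epsilon$ by an absolute constant, the value guarantee follows from Lemma 1, Theorem 1 and Lemma 4. It remains to execute the iteration.

**(a)** Compute the sums (4) exactly, so that $U=0$. Each step takes $O(1)$ rounds.

**(b)** Let $G_{p,j}$ be the directed graph with an arc from $u$ to every coordinate that indexes a term in one of $u$'s stage $j$ lists for phase $p$. Its out-degree is at most $d_j=4sN_j$. Resampling introduces no new terms, so
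$$G_{p,j}\subseteq G_{p,j+1}.$$
Put $r_j=2^{J-j}$. We maintain the following invariant: after checkpoint $p-j$ is processed, every coordinate knows its ball of radius $r_j$ in $G_{p,j}$.

At a checkpoint, we first compute all terms of (4) exactly. We then draw the lists due at that checkpoint, for up to $J+1$ phases at once. Draws from a full sum are made by sorting uniform random thresholds together with its prefix sums. Later stages are drawn locally.

For $j=J$, the new lists give the ball of radius $1$. For $j<J$, each coordinate fetches the stage $j$ lists of the members of its old ball. By the inclusion above, these determine its ball of radius $r_{j+1}$ in $G_{p,j}$. It then fetches the same kind of ball from each member of this one. Their union is the ball of radius $2r_{j+1}=r_j$. All the phases are handled simultaneously, in $O(1)$ rounds.

The data handled for one coordinate at stage $j$, or kept from that stage, occupy $d_j^{O(r_j)}$ words. We have
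$$r_j\log d_j\le8s\,2^{-j}\cdot O\big(\log T+(j+1)s\big)=O\big(s(s+\log T)\big).$$
Thus the larger samples needed for distant phases are offset by smaller radii. All stages together fit in $(2^s\tau)^{O(s)}$ words per coordinate, and there are at most $2Z$ coordinates.

An estimate at $u$ in phase $p$ reads coordinates within distance $2$ of $u$ in $G_{p,0}$. One step therefore reads coordinates within distance $4$. Since $r_0\ge4s$, each coordinate can fetch the checkpoint values, caps and lists of its ball, and compute its own trajectory through the phase locally. All machines use the same lists, so their results agree.

Given these trajectories, we compute the exact allocations $f(\bar z_t)$ for all steps of the phase in $O(1)$ further rounds. There are $\lceil T/s\rceil+J$ checkpoints, which proves (b).

**(c)** Take $J=0$ and $d=4sN_0$. At each checkpoint, send to one machine the following coordinates, with their values, caps and lists:

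- all resource rows;
- the columns in their lists;
- the source rows of those columns;
- the columns in the lists of those source rows.

This takes $O(Ad^3)$ words. The lists of a column contain only resource rows and the column's own source row. The collected set is therefore closed under the arcs of $G_{p,0}$, and the machine can compute the trajectories of all resource rows through the phase.

Next, each source row fetches its sampled columns, their lists, and the resource trajectories named in those lists. These data determine its own trajectory. Finally, each column fetches the trajectories of the rows in its lists and computes its own. The allocations are computed as in (b), and the phase takes $O(1)$ rounds. ∎

## 4. Round Counts for Advertising and General Packing

**Corollary 1.** *Fix $k$ and $\delta>0$. The guarantee of Theorem 2 is attained in*
$$O\big(\epsilon^{-1}\log(1/\epsilon)\,(\sqrt{\log A}+\log(1/\epsilon))\big)$$
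*rounds, with $O(A^\delta)$ words per machine and $O(ZA^\delta)$ in total. It is attained in $O(\epsilon^{-1}\log(1/\epsilon))$ rounds with $O(A^{1+\delta}\epsilon^{-O(1)})$ words per machine.*

*Proof.* Let $R=\sqrt{\log A}+\log(1/\epsilon)$, so that $\log\tau=O(R)$. Take $s=\lfloor c\log A/R\rfloor$ for a small constant $c=c(k,\delta)>0$. Then $s(s+\log\tau)=O(c\log A)$.

If $s\ge1$, then $L=O(\log A)$, and part (b) gives the first claim. If $s=0$, then $L=O(R)$, and part (a) gives it. For the second claim, use part (c) with $s=\lceil c\log(A/\epsilon)\rceil$. ∎

**Corollary 2.** *Fix $\delta>0$. For every bounded packing LP with $Z\ge2$ nonzeros and at most $k$ nonzeros per column, the guarantee of Theorem 2 is attained in*
$$O\big(\epsilon^{-1}\log(k/\epsilon)\,(\sqrt{\log Z}+\log(1/\epsilon))\big)$$
*rounds, with $O(Z^\delta)$ words per machine and $O(Z^{1+\delta})$ in total.*

*Proof.* We may take $k\le Z$, and $L=O(\log Z)$. Repeat the first part of the previous proof with $Z$ in place of $A$. The constant $c$ now depends only on $\delta$. ∎

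In Corollary 2 the total memory is polynomial in the memory of one machine. The bound therefore also counts communication steps in the standard massively parallel model. At constant accuracy it is $O(\sqrt{\log Z})$ for bounded $k$, and $O(\log^{3/2}Z)$ in general.

## 5. Conclusions and Future Directions

For allocation programs with a bounded number of resources per edge, the number of Map-Reduce rounds can be made independent of the width and of the number of impression types, nearly linear in $1/\epsilon$, and sublogarithmic in the number of advertisers. The results are asymptotic. The constants are large, and we have not tested the algorithm experimentally. Two questions remain.

(i) *Dense columns:* Our bound that is independent of $I$ grows with $k$. Can this growth be made polylogarithmic without reintroducing the width?

(ii) *Fewer rounds:* The factor $\sqrt{\log A}$ arises because $s$ steps depend on $\exp(\Theta(s^2))$ sampled coordinates. Can a different simulation reduce it?

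## References

K. J. Ahn and S. Guha. Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints. *SPAA*, 2015.

S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *SOSA*, 2024.

S. Assadi, S. C. Liu, and R. E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. *SOSA*, 2021.

M. Bateni, D. F. Ciocan, V. Farias, and V. Mirrokni. A distributed solver for massive scale resource allocation linear programs. Manuscript.

A. Bernstein, J. Chen, A. Dudeja, Z. Langley, A. Sidford, and T.-W. Tu. Matching composition and efficient weight reduction in dynamic matching. arXiv:2410.18936, 2024.

L. Dhulipala, M. Dinitz, J. Łącki, and S. Mitrović. Parallel set cover and hypergraph matching via uniform random sampling. *DISC*, 2024.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

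M. Ghaffari, C. Grunau, and C. Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. *DISC*, 2020.

M. Ghaffari and J. Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. *SODA*, 2019.

M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.

J. Łącki, S. Mitrović, S. Ramachandran, and W.-H. Sheu. Faster MPC algorithms for approximate allocation in uniformly sparse graphs. arXiv:2506.04524, 2025.

C. Lenzen and R. Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. *PODC*, 2010.

M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

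M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. *ICALP*, 2016.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

É. Objois and A. Vladu. Adaptive sparsification for linear programming. Preprint, 2025.

K. Onak. Round compression for parallel graph algorithms in strongly sublinear space. Preprint, 2018.

R. Polyak and M. Teboulle. Nonlinear rescaling and proximal-like methods in convex optimization. *Mathematical Programming*, 76, 1997.
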